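\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of Uniform in Time Convergence for\\ Gaussian--Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Variational Gradient Descent (SVGD) approximates a target distribution by a deterministic system of interacting particles. For a Gaussian target, a Gaussian initializer and the kernel $x^\top y+1$, Liu, Ghosal, Balasubramanian and Pillai showed that the particles approximate their mean-field limit uniformly in time, at the Wasserstein rate of independent sampling. We give a short proof of this theorem for arbitrary means and covariances. In homogeneous coordinates the dynamics is driven by one matrix, and entropy dissipation makes this matrix square integrable in time. A single differential inequality then compares the moments of any two nondegenerate solutions on the whole time axis. The outcome is a deterministic Lipschitz bound in the Wasserstein distance, which reduces the theorem to the known case $t=0$. The same coordinates also give the linear mean-field rates for Gaussian and strongly log-concave targets, with no loss in the exponent.
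\end{abstract}

\section{Introduction}

Many computations in statistics require samples from a density $\rho^*\propto e^{-V}$ on $\R^d$ whose normalizing constant is unknown. The SVGD algorithm of \citet{liu2016} uses only $\nabla V$ and a kernel $K$. In continuous time it moves $N$ particles according to
\begin{equation}\label{eq:particles}
\dot x_i^{(t)}=v\bigl[\zeta_N^{(t)}\bigr]\bigl(x_i^{(t)}\bigr),\qquad
v[\nu](x):=\int\bigl(\nabla_yK(x,y)-K(x,y)\nabla V(y)\bigr)\,\nu(\dif y),
\end{equation}
where $\zeta_N^{(t)}=\frac1N\sum_{i}\delta_{x_i^{(t)}}$. The corresponding mean-field equation is
\begin{equation}\label{eq:pde}
\dot\rho_t+\nabla\cdot\bigl(\rho_t\,v[\rho_t]\bigr)=0 .
\end{equation}

Classical bounds on the distance between $\zeta_N^{(t)}$ and $\rho_t$ deteriorate quickly with $t$ \citep{lu2019}. The first bound that is uniform in time is due to \citet[Theorem~3.7]{lgbp}. It concerns the bilinear kernel $K(x,y)=x^\top y+1$, a target $\mathcal N(b,Q)$ and a Gaussian initializer. We regard it as the main theorem of that paper, and it is the theorem reproved here. Its original proof has six steps and draws on a separate analysis of the mean-field flow.

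The closest later work is \citet[Proposition~5.8 and Corollary~5.9]{bbk}. As summarized in their Section~1.3, on which our comparison relies, they treat the standard Gaussian target. They obtain a uniform $N^{-1}$ bound on the mean squared error of the first two moments, also for non-Gaussian initializers. For Gaussian initializers they obtain the Wasserstein bound with the supremum over time inside the expectation. They reach other targets by a change of variables, which also changes the kernel. For $\mathcal N(b,Q)$ the affine change of variables gives the matrix kernel $(1+(x-b)^\top Q^{-1}(y-b))Q$, so the problem with $K=x^\top y+1$ does not reduce to the standard case in this way.

This paper makes the following contributions.
\begin{itemize}[leftmargin=0.2in]
\item \textbf{\textit{A short proof}:} We prove the uniform in time theorem for all $b$ and $Q$ (Theorem~\ref{thm:main}). The argument consists of Section~\ref{sec:prelim} and Appendix~\ref{app:main}, and uses trace identities and Gr\"onwall's inequality. Table~\ref{tab:compare} shows what it replaces. The only estimate we import is the rate for independent Gaussian samples, which is the case $t=0$ and does not involve SVGD.
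\item \textbf{\textit{A deterministic statement}:} The proof gives $\sup_t\W(\nu_t,\rho_t)\le L\,\W(\nu_0,\rho_0)$ for every initial law $\nu_0$ with finite second moment, with $L$ independent of $\nu_0$ (Theorem~\ref{thm:stability}). Neither law has to be Gaussian, and taking expectations is immediate. By contrast, Step~V of the original proof passes from convergence in probability to convergence in mean, which calls for a further integrability argument.
\item \textbf{\textit{Mean-field rates}:} As by-products we recover the rates in Theorems~3.1 and~4.2 of \citet{lgbp}, without the arbitrary $\epsilon>0$ in their exponents (Theorems~\ref{thm:rate} and~\ref{thm:logconcave}). The main proof does not use them.
\end{itemize}

\begin{table}[t]
\centering
\caption{The two proofs of uniform in time convergence.}\label{tab:compare}
\small
\begin{tabular}{p{0.2\textwidth}p{0.43\textwidth}p{0.27\textwidth}}
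\toprule
Task & \citet[Appendix~I]{lgbp} & Appendix~\ref{app:main}\\
\midrule
Compare moments & Decay to equilibrium, a relative energy near equilibrium, and gluing of two time ranges (Steps II--IV) & One inequality valid for all $t$\\
Compare particles & Rotation invariance and perturbation of matrix square roots (Steps I, V) & One coupling\\
Random constants & Central limit and continuous mapping theorems (Step V) & None occur\\
Rate at $t=0$ & Cited (Step VI) & Cited\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Throughout, $K(x,y)=x^\top y+1$. Outside Section~\ref{sec:beyond} and its proof, the target is $\rho^*=\mathcal N(b,Q)$ with $Q\succ0$, so that $\nabla V(x)=Q^{-1}(x-b)$. We write $\mathcal P_2$ for the probability measures on $\R^d$ with finite second moment and $\W$ for the Wasserstein-$2$ distance. The symbol $\nm{\cdot}$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle A,A'\rangle=\tr(A^\top A')$.

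\paragraph*{Homogeneous Coordinates.}
Attach to $x\in\R^d$ the column vector $z=(x,1)\in\R^{d+1}$. A law $\nu\in\mathcal P_2$ with mean $\mu$ and covariance $\Sigma$ has the \emph{moment matrix}
\[
M=\int zz^\top\dif\nu=\begin{bmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{bmatrix}\succeq0,\qquad \det M=\det\Sigma .
\]
Let $M_*$ be the moment matrix of $\rho^*$, and put
\[
H:=M_*^{-1}=\begin{bmatrix}Q^{-1}&-Q^{-1}b\\-b^\top Q^{-1}&1+b^\top Q^{-1}b\end{bmatrix},\qquad
P:=\begin{bmatrix}I_d&0\\0&0\end{bmatrix}.
\]
The kernel is now the inner product of $\R^{d+1}$. Moreover $(\nabla_yK(x,y),0)=Pz$ and $(\nabla V(x),0)=PHz$. The velocity in \eqref{eq:particles} is therefore
\begin{equation}\label{eq:B}
\bigl(v[\nu](x),0\bigr)=Bz,\qquad B:=P-PHM=-PH(M-M_*),\qquad PB=B .
\end{equation}

\paragraph*{One Equation for Particles and Densities.}
Let $X_0$ have law $\nu_0\in\mathcal P_2$ on an auxiliary probability space $\Omega$, and let $Z_0=(X_0,1)$. Consider the following ODE in $L^2(\Omega;\R^{d+1})$:
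\begin{equation}\label{eq:Z}
\dot Z_t=B_tZ_t,\qquad B_t=P-PHM_t,\qquad M_t=\int_\Omega Z_tZ_t^\top .
\end{equation}
Its right-hand side is cubic in $Z_t$ and Lipschitz on bounded sets, so there is a unique maximal solution. The a priori bound \eqref{eq:bounded} below shows that it is global. The last row of $B_t$ is zero, so $Z_t=(X_t,1)$. We also have
\begin{equation}\label{eq:M}
\dot M_t=B_tM_t+M_tB_t^\top,\qquad Z_t=\Phi_tZ_0,
\end{equation}
where the invertible matrix $\Phi_t$ solves $\dot\Phi_t=B_t\Phi_t$ with $\Phi_0=I$. Since the equation for $M_t$ is closed, $\Phi_t$ depends only on $M_0$. Hence the law $\nu_t$ of $X_t$ is an affine image of $\nu_0$ and does not depend on the choice of $\Omega$ and $X_0$. We call $(\nu_t)$ the \emph{flow} started at $\nu_0$.

For $\Omega=\{1,\dots,N\}$ with the uniform measure, \eqref{eq:Z} is the particle system \eqref{eq:particles}. Thus $\zeta_N^{(t)}$ is a flow. By the chain rule every flow is a weak solution of \eqref{eq:pde}. Conversely, a weakly continuous solution with locally bounded second moments has an affine velocity with locally bounded coefficients. It is therefore the image of its initial law along the characteristics \citep[Proposition~8.1.8]{ags}, so it is a flow. In particular the mean-field solution $\rho_t$ is a flow, and it is Gaussian if $\rho_0$ is.

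\paragraph*{Three Equivalent Norms.}
A difference of moment matrices lies in the space $\mathcal T$ of symmetric matrices whose last diagonal entry is zero. The map
\begin{equation}\label{eq:PHD}
D=\begin{bmatrix}U&u\\u^\top&0\end{bmatrix}\longmapsto
PHD=\begin{bmatrix}Q^{-1}(U-bu^\top)&Q^{-1}u\\0&0\end{bmatrix}
\end{equation}
is injective on $\mathcal T$, because $PHD=0$ gives $u=0$ and then $U=0$. Consequently
\begin{equation}\label{eq:norms}
\nm{D},\qquad \nm{PHD},\qquad |D|_H:=\sqrt{\tr(HDHD)}=\nm{H^{1/2}DH^{1/2}}
\end{equation}
are equivalent norms on $\mathcal T$, with constants depending only on $(b,Q)$. Let $\kappa>0$ be the largest constant such that $\nm{PHD}^2\ge\kappa|D|_H^2$ on $\mathcal T$.

\section{Stability of Gaussian--SVGD for Gaussian Targets}\label{sec:gauss}

\subsection{Mean-Field Analysis}

The central estimate compares an arbitrary flow with a nondegenerate one.

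\begin{theorem}[Uniform in time stability]\label{thm:stability}
Let $\rho_0\in\mathcal P_2$ have mean $\mu_0$ and covariance $\Sigma_0\succ0$. There is a constant $L=L(Q,b,\Sigma_0,\mu_0)$ such that, for every $\nu_0\in\mathcal P_2$, the flows started at $\nu_0$ and $\rho_0$ satisfy
\[
\sup_{0\le t<\infty}\W(\nu_t,\rho_t)\le L\,\W(\nu_0,\rho_0).
\]
Moreover, $\rho_t$ converges in $\W$ as $t\to\infty$ to a law $\rho_\infty$ with mean $b$ and covariance $Q$.
\end{theorem}

If $\rho_0$ is Gaussian, then $\rho_\infty=\rho^*$. The inequality behind Theorem~\ref{thm:stability} also gives the speed of convergence.

\begin{theorem}[Mean-field rate]\label{thm:rate}
In the setting of Theorem~\ref{thm:stability}, the mean and covariance of $\rho_t$ satisfy $\nm{\mu_t-b}+\nm{\Sigma_t-Q}=\mathcal O(e^{-2\gamma t})$, where $\gamma$ is the smallest eigenvalue of
\[
\Lambda=\begin{bmatrix}I_{d^2}&\frac1{\sqrt2}\,b\otimes Q^{-1/2}\\ \frac1{\sqrt2}\,b^\top\otimes Q^{-1/2}&\frac12(1+\nm b^2)Q^{-1}\end{bmatrix}.
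\]
Furthermore, $\gamma>1/(1+\nm b^2+2\lambda_{\max}(Q))$.
\end{theorem}

\subsection{Finite-Particle Systems}

For $N\ge2$ define
\[
r_d(N):=\begin{cases}N^{-1}\log\log(N\vee3)&\text{if }d=1,\\ N^{-1}(\log N)^2&\text{if }d=2,\\ N^{-2/d}&\text{if }d\ge3.\end{cases}
\]
We write $N\vee3$ only because $\log\log2<0$. We use the following published result: if $\xi_1,\dots,\xi_N$ are independent with law $\mathcal N(0,I_d)$, then
\begin{equation}\label{eq:iid}
\E\,\W^2\Bigl(\frac1N\sum_{i=1}^N\delta_{\xi_i},\ \mathcal N(0,I_d)\Bigr)\le C_d\,r_d(N).
\end{equation}
It is due to \citet[Corollary~6.14]{bobkov} for $d=1$, to \citet{ledoux} for $d=2$, and to \citet[Theorem~1]{ledouxzhu} for $d\ge3$.

\begin{theorem}[Uniform in time convergence]\label{thm:main}
Let the initial particles be drawn independently from $\rho_0=\mathcal N(\mu_0,\Sigma_0)$, where $\Sigma_0\succ0$. There is a constant $C_{Q,b,\Sigma_0,\mu_0}$ such that for all $N\ge2$,
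\[
\E\Bigl[\,\sup_{t\in[0,\infty]}\W^2\bigl(\zeta_N^{(t)},\rho_t\bigr)\Bigr]\le C_{Q,b,\Sigma_0,\mu_0}\,r_d(N).
\]
Here $\rho_\infty=\rho^*$, and $\zeta_N^{(\infty)}=\lim_{t\to\infty}\zeta_N^{(t)}$ exists almost surely.
\end{theorem}

This contains Theorem~3.7 of \citet{lgbp}, in which the supremum is outside the expectation. That theorem is stated for $N\ge2$, but it inherits the hypothesis that the initial sample covariance is nonsingular, which forces $N>d$. Our bound does not need this hypothesis. The next lemma serves only to give a meaning to $t=\infty$ in the additional cases $N\le d$.

\begin{lemma}[Few particles]\label{lem:few}
If the vectors $(x_i^{(0)},1)$, $1\le i\le N$, are linearly independent, then every $x_i^{(t)}$ converges as $t\to\infty$.
\end{lemma}

\section{Strongly Log-Concave Targets}\label{sec:beyond}

For a general potential, Gaussian--SVGD is the evolution of $\rho_t=\mathcal N(\mu_t,\Sigma_t)$, with $\Sigma_0\succ0$, given by
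\begin{equation}\label{eq:general}
\dot\mu_t=A_t\mu_t-m_t,\qquad \dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t^\top,\qquad A_t=I-\Gamma_t\Sigma_t-m_t\mu_t^\top,
\end{equation}
where $m_t=\E_{\rho_t}[\nabla V]$ and $\Gamma_t=\E_{\rho_t}[\nabla^2V]$ \citep[Section~4]{lgbp}. Its rate of convergence can also be read off a moment matrix.

\begin{theorem}\label{thm:logconcave}
Suppose that $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$. Then $\operatorname{KL}(\cdot\,\|\,\rho^*)$ has a unique Gaussian minimizer $\mathcal N(\mu^*,\Sigma^*)$. If $\ell$ is the smallest eigenvalue of its moment matrix, then
\[
\nm{\mu_t-\mu^*}+\nm{\Sigma_t-\Sigma^*}=\mathcal O(e^{-\alpha\ell t}).
\]
Moreover $\ell\ge\lambda_{\min}(\Lambda')>1/(\beta(1+\nm{\mu^*}^2)+1)$, where
\[
\Lambda'=\begin{bmatrix}I_d\otimes\Sigma^*&\mu^*\otimes(\Sigma^*)^{1/2}\\ \mu^{*\top}\otimes(\Sigma^*)^{1/2}&(1+\nm{\mu^*}^2)I_d\end{bmatrix}.
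\]
\end{theorem}

For comparison, the exponent in \citet[Theorem~4.2]{lgbp} is $\alpha\lambda_{\min}(\Lambda')-\epsilon$.

\section{Discussion}

\paragraph*{Origin of the Ingredients.}
The closure of the moment equations, the affine form of the trajectories and the use of the Gaussian KL divergence as a Lyapunov function are all in \citet{lgbp}. Representing a Gaussian by a $(d+1)\times(d+1)$ matrix goes back at least to \citet{calvo}. The quantity $\nm B$ is the kernel Stein discrepancy for $K$, so \eqref{eq:budget} is a form of the dissipation identity of \citet{liu2017}. The injectivity of \eqref{eq:PHD} is the moment matching property of \citet{liu2018}. Differentiating the potential energy to bound moments appears in \citet{lu2019}, and the coupling in Step~III is the classical one of \citet{dobrushin}.

What we add is the two-solution inequality \eqref{eq:key}. Its error term is controlled by the dissipated entropy, so one never has to wait for the solutions to approach equilibrium. Theorem~\ref{thm:logconcave} rests on a known idea. As in \citet{chen} and \citet{lgbp}, we compare with the dissipation of the Bures--Wasserstein flow, using displacement convexity \citep{mccann} in the Gaussian form of \citet{lambert}.

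\paragraph*{Other Related Works.}
Uniform in time estimates have also been obtained for time averages of SVGD with more general kernels \citep{bbk}, for SVGD with Langevin regularization \citep{banerjeekim}, and for target-adapted kernels on compact manifolds \citep{teolis}. Our argument depends on the closed equation \eqref{eq:M} and does not address those settings.

\section{Conclusion}

For a Gaussian target and the bilinear kernel, SVGD amplifies a perturbation of a nondegenerate initial law by at most a constant factor over all time. Uniform in time convergence of the particles follows from this fact and the sampling rate at time zero. We have not tracked how the factor depends on the dimension or on the conditioning of $Q$.

\appendix

\section{Proof of Uniform in Time Convergence}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
The constant $C$ may change from line to line. It depends only on $(b,Q)$ in Steps~I and~II, and also on $(\mu_0,\Sigma_0)$ in Step~III.

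\medskip\noindent\textbf{Step I.} \emph{Bounds for one flow.}
By \eqref{eq:M}, $B=PB$ and $PHM=P-B$,
\begin{equation}\label{eq:trace}
\frac12\ddt\tr(HM)=\tr(MHPB)=\langle P-B,B\rangle=\tr B-\nm B^2 .
\end{equation}
Since $\tr B=\langle P,B\rangle\le\sqrt d\,\nm B$, this is negative unless $\nm B\le\sqrt d$. By \eqref{eq:B} and \eqref{eq:norms} we have $\nm{M-M_*}\le C\nm B$, so $\nm B\le\sqrt d$ forces $\tr(HM)\le C$. Hence $\tr(HM_t)\le\max\{\tr(HM_0),C\}$. As $\tr(HM)$ is comparable to $\tr M=\nm Z_{L^2}^2\ge1$, every solution of \eqref{eq:Z} satisfies
\begin{equation}\label{eq:bounded}
\sup_t\nm{Z_t}_{L^2}\le C\nm{Z_0}_{L^2}.
\end{equation}

If $M_0\succ0$, then $M_t=\Phi_tM_0\Phi_t^\top\succ0$ and $\frac12\ddt\log\det M=\tr B$. Put
\[
F(M):=\tfrac12\bigl(\tr(HM)-\log\det(HM)-d-1\bigr).
\]
This is nonnegative, because the eigenvalues $s$ of $HM$ are positive and $s-\log s\ge1$. By \eqref{eq:trace}, $\ddt F(M_t)=-\nm{B_t}^2$. Therefore
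\begin{equation}\label{eq:budget}
\int_0^\infty\nm{B_t}^2\dif t\le F(M_0).
\end{equation}

\medskip\noindent\textbf{Step II.} \emph{Moments of two flows.}
Take two flows with $M_0,\wt M_0\succ0$, and set $D=M-\wt M\in\mathcal T$ and $G=B-\wt B=-PHD$. By \eqref{eq:M}, $\dot D=R+R^\top$ with
\[
R=BM-\wt B\wt M=GM_*+G(M-M_*)+\wt BD .
\]
Using $R=PR$, $DHP=-G^\top$ and $M_*H=I$, we get
\[
\frac14\ddt|D|_H^2=\tr(DHPRH)=-\langle G,RH\rangle
=-\nm G^2-\bigl\langle G,\ G(M-M_*)H+\wt BDH\bigr\rangle .
\]
By \eqref{eq:norms} we have $\nm G^2\ge\kappa|D|_H^2$, $\nm G+\nm D\le C|D|_H$ and $\nm{M-M_*}\le C\nm B$. Thus
\begin{equation}\label{eq:key}
\frac14\ddt|D|_H^2\le\Bigl(-\kappa+C\bigl(\nm B+\nm{\wt B}\bigr)\Bigr)|D|_H^2 .
\end{equation}
By Young's inequality the coefficient of $|D|_H^2$ is at most $-\kappa/2+C(\nm B^2+\nm{\wt B}^2)$. Gr\"onwall's inequality, \eqref{eq:budget} and \eqref{eq:norms} now give
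\begin{equation}\label{eq:contract}
\nm{M_t-\wt M_t}+\nm{B_t-\wt B_t}\le C\,e^{C(F(M_0)+F(\wt M_0))}\,e^{-\kappa t}\,\nm{M_0-\wt M_0}.
\end{equation}
In particular we may compare with the stationary flow $\rho^*$, for which $\wt M=M_*$ and $\wt B=0$:
\begin{equation}\label{eq:decay}
\nm{M_t-M_*}+\nm{B_t}\le C\,e^{CF(M_0)}\,e^{-\kappa t}\,\nm{M_0-M_*}.
\end{equation}
By \eqref{eq:bounded} and \eqref{eq:decay}, $\nm{\dot Z_t}_{L^2}$ is integrable on $[0,\infty)$. So $Z_t$ converges in $L^2$, and the limit has moment matrix $M_*$. This proves the last assertion of the theorem.

\medskip\noindent\textbf{Step III.} \emph{Coupling.}
Let $Z$ and $\wt Z$ solve \eqref{eq:Z} on the same space $\Omega$, starting from an optimal coupling of $\nu_0$ and $\rho_0$. Write $w:=\W(\nu_0,\rho_0)=\nm{Z_0-\wt Z_0}_{L^2}$. Since $\W(\nu_t,\rho_t)\le\nm{Z_t-\wt Z_t}_{L^2}$, it suffices to bound the latter by $Cw$. The Cauchy--Schwarz inequality gives
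\begin{equation}\label{eq:MW}
\nm{M_0-\wt M_0}\le w\bigl(2\nm{\wt Z_0}_{L^2}+w\bigr).
\end{equation}
Since $\wt M_0\succ0$, there is $\delta=\delta(Q,b,\Sigma_0,\mu_0)\in(0,1]$ such that $w\le\delta$ implies $M_0\succ0$ and $F(M_0)\le F(\wt M_0)+1$.

If $w\le\delta$, then \eqref{eq:contract}--\eqref{eq:MW} give $\int_0^\infty\nm{B_s}\dif s\le C$ and $\int_0^\infty\nm{B_s-\wt B_s}\dif s\le Cw$. Apply Gr\"onwall's inequality to $\ddt(Z-\wt Z)=B(Z-\wt Z)+(B-\wt B)\wt Z$ and use \eqref{eq:bounded}:
\[
\nm{Z_t-\wt Z_t}_{L^2}\le e^{\int_0^\infty\nm{B_s}\dif s}\Bigl(w+\sup_s\nm{\wt Z_s}_{L^2}\int_0^\infty\nm{B_s-\wt B_s}\dif s\Bigr)\le Cw .
\]

If $w>\delta$, then \eqref{eq:bounded} alone gives
\[
\nm{Z_t-\wt Z_t}_{L^2}\le C\bigl(\nm{Z_0}_{L^2}+\nm{\wt Z_0}_{L^2}\bigr)\le C(1+w)\le C(\delta^{-1}+1)\,w .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each realization of the initial particles, Theorem~\ref{thm:stability} gives
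\[
\sup_{0\le t<\infty}\W^2\bigl(\zeta_N^{(t)},\rho_t\bigr)\le L^2\,\W^2\bigl(\zeta_N^{(0)},\rho_0\bigr),
\]
where $L$ is deterministic and independent of $N$. If $N>d$, the initial sample covariance is almost surely nonsingular, so $\zeta_N^{(t)}$ converges in $\W$ by the same theorem. If $N\le d$, it converges almost surely by Lemma~\ref{lem:few}. The inequality therefore extends to $t=\infty$. Writing $x_i^{(0)}=\mu_0+\Sigma_0^{1/2}\xi_i$, we see from \eqref{eq:iid} that its right-hand side has expectation at most $L^2\lambda_{\max}(\Sigma_0)\,C_d\,r_d(N)$.
\end{proof}

\begin{remark}
Using \eqref{eq:contract} when $\nm{M_0-\wt M_0}$ is small and \eqref{eq:bounded} otherwise, we also get $\sup_t\nm{M_t-\wt M_t}\le C\nm{M_0-\wt M_0}$. For independent samples from a nondegenerate law with finite fourth moment, it follows that $\E\sup_t\nm{M_t-\wt M_t}^2\le C/N$. This is the moment bound of \citet{bbk}, here for every $(b,Q)$.
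\end{remark}

\section{Remaining Proofs for Section~\ref{sec:gauss}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply \eqref{eq:key} with $\wt M=M_*$. Since $\nm{B_t}$ is integrable by \eqref{eq:decay}, we get $|M_t-M_*|_H=\mathcal O(e^{-2\kappa t})$. It remains to show that $\kappa\ge\gamma$ and to bound $\gamma$ from below.

For $S\in\R^{d\times d}$ and $\eta\in\R^d$, put $a=(\operatorname{vec}S,\sqrt2\,Q^{1/2}\eta)$ and $Y=S+\eta b^\top$. Then $a^\top\Lambda a=\nm Y^2+\nm\eta^2$. Given $D$ as in \eqref{eq:PHD}, choose $\eta=Q^{-1}u$ and $S=Q^{-1}(U-bu^\top-ub^\top)$. Block multiplication gives
\[
\nm{PHD}^2=a^\top\Lambda a,\qquad |D|_H^2=\tr(S^2)+2\eta^\top Q\eta\le\nm a^2 .
\]
Hence $\kappa\ge\gamma$. Finally, for every $a\ne0$ the Cauchy--Schwarz inequality gives
\[
\nm a^2\le(\nm Y+\nm b\nm\eta)^2+2\lambda_{\max}(Q)\nm\eta^2<\bigl(1+\nm b^2+2\lambda_{\max}(Q)\bigr)\bigl(\nm Y^2+\nm\eta^2\bigr).
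\]
The strictness comes from the second term if $Y\ne0$ and from the first if $Y=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let $\mathbf X\in\R^{d\times N}$ have columns $x_i$, and let $\mathbf K=\mathbf X^\top\mathbf X+\mathbf 1\mathbf 1^\top$ be the Gram matrix of the vectors $(x_i,1)$. It stays positive definite because $\Phi_t$ is invertible. The system \eqref{eq:particles} can be written as
\[
\dot{\mathbf X}=-\nabla\Psi(\mathbf X)\,\mathbf K,\qquad \Psi(\mathbf X):=\frac1N\sum_{i=1}^NV(x_i)-\frac12\log\det\mathbf K .
\]
Thus $\Psi$ is nonincreasing, and $\mathbf X$ is bounded by \eqref{eq:bounded}. The trajectory therefore stays in a compact subset of $\{\mathbf K\succ0\}$. It follows that $-\dot\Psi\ge c\nm{\nabla\Psi}\nm{\dot{\mathbf X}}$ for some $c>0$.

Let $\mathbf X^\circ$ be a limit point, so that $\Psi$ decreases to $\Psi^\circ:=\Psi(\mathbf X^\circ)$. If this value is attained, the trajectory is constant from then on. Otherwise we use the gradient inequality of \citet{loj}: since $\Psi$ is real analytic near $\mathbf X^\circ$, there are $\theta\in(0,1)$ and $c'>0$ such that $\nm{\nabla\Psi}\ge c'|\Psi-\Psi^\circ|^{1-\theta}$ in a ball around $\mathbf X^\circ$. In this ball,
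\[
-\ddt(\Psi-\Psi^\circ)^\theta\ge\theta cc'\nm{\dot{\mathbf X}} .
\]
So once the trajectory is close enough to $\mathbf X^\circ$, it cannot leave the ball and has finite remaining length. Hence it converges.
\end{proof}

\section{Proof for Section~\ref{sec:beyond}}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
For $\rho=\mathcal N(\mu,\Sigma)$ with moment matrix $M$, write $\E$ for the expectation over $x\sim\rho$. Let $m=\E\nabla V$ and $\Gamma=\E\nabla^2V$, and set
\[
\mathcal E(\rho):=\E V-\tfrac12\log\det\Sigma,\qquad g(x):=m+(\Gamma-\Sigma^{-1})(x-\mu),\qquad B:=P-\E\bigl[(\nabla V,0)\,z^\top\bigr].
\]
Up to a constant, $\mathcal E$ is $\operatorname{KL}(\rho\,\|\,\rho^*)$. By strong convexity of $V$, its sublevel sets are compact in $\{(\mu,\Sigma):\Sigma\succ0\}$, so it has a minimizer $\bar\rho$.

Gaussian integration by parts gives $\E[\nabla V\,x^\top]=\Gamma\Sigma+m\mu^\top$. Hence \eqref{eq:general} is the evolution of a Gaussian law under $\dot z=Bz$, and as in \eqref{eq:trace},
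\[
\dot{\mathcal E}=\langle P-B,B\rangle-\tr B=-\nm B^2 .
\]
In particular the solution is global and stays in a compact set, and $B=0$ at $\bar\rho$. Define the matrix $J$ by $(g(x),0)=Jz$. The same integration by parts gives $B=-JM$. Thus $g=0$ at $\bar\rho$, and in general
\begin{equation}\label{eq:compare}
\nm B^2=\tr(JM^2J^\top)\ge\lambda_{\min}(M)\,\E\nm g^2 .
\end{equation}

Given $\rho'=\mathcal N(\mu',\Sigma')$, choose $T\succ0$ with $T\Sigma T=\Sigma'$. Then $y=\mu'+T(x-\mu)$ has law $\rho'$. Strong convexity and $\log\det T\le\tr(T-I)$ give
\begin{align*}
\mathcal E(\rho')-\mathcal E(\rho)&\ge\E\bigl[\nabla V(x)^\top(y-x)\bigr]-\tr(T-I)+\frac\alpha2\E\nm{y-x}^2\\
&=\E\bigl[g(x)^\top(y-x)\bigr]+\frac\alpha2\E\nm{y-x}^2 .
\end{align*}
Apply this first with $\bar\rho$ in the role of $\rho$. Then apply it with $\bar\rho$ in the role of $\rho'$ and complete the square. For every nondegenerate Gaussian $\rho$ we obtain
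\begin{equation}\label{eq:sandwich}
\frac\alpha2\W^2(\rho,\bar\rho)\le\mathcal E(\rho)-\mathcal E(\bar\rho)\le\frac1{2\alpha}\E\nm g^2 .
\end{equation}
So the minimizer is unique. By \eqref{eq:compare}, \eqref{eq:sandwich} and Gr\"onwall's inequality,
\[
\W(\rho_t,\bar\rho)\le C\exp\Bigl(-\alpha\int_0^t\lambda_{\min}(M_s)\dif s\Bigr),
\]
where $C$ depends on $V$ and $\rho_0$. By compactness $\lambda_{\min}(M_s)$ is bounded away from zero, so the decay is exponential. By \eqref{eq:MW}, $|\lambda_{\min}(M_s)-\ell|$ is then integrable. The last display therefore improves to $\mathcal O(e^{-\alpha\ell t})$, and \eqref{eq:MW} transfers this rate to $\mu_t$ and $\Sigma_t$.

It remains to compare eigenvalues. At $(\operatorname{vec}S,\eta)$ the quadratic form of $\Lambda'$ equals $\nm Y^2+\nm\eta^2$, where $Y=(\Sigma^*)^{1/2}S+\eta\mu^{*\top}$. Let $e$ be a unit eigenvector of $\Sigma^*$ for its smallest eigenvalue $\sigma$. For $S=es^\top$ and $\eta=re$, with $(s,r)\in\R^{d+1}$, the form equals $\nm{W(s,r)}^2$, where
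\[
W=\begin{bmatrix}\sqrt\sigma\,I_d&\mu^*\\0&1\end{bmatrix}.
\]
Now $WW^\top$ is the moment matrix of $\mathcal N(\mu^*,\sigma I)$, and $\sigma I\preceq\Sigma^*$. Hence $\lambda_{\min}(\Lambda')\le\lambda_{\min}(W^\top W)=\lambda_{\min}(WW^\top)\le\ell$. Finally, $g=0$ at $\bar\rho$ gives $(\Sigma^*)^{-1}=\E_{\bar\rho}\nabla^2V\preceq\beta I$. As in the proof of Theorem~\ref{thm:rate}, for $(S,\eta)\ne0$,
\[
\nm S^2+\nm\eta^2\le\beta(\nm Y+\nm{\mu^*}\nm\eta)^2+\nm\eta^2<\bigl(\beta(1+\nm{\mu^*}^2)+1\bigr)\bigl(\nm Y^2+\nm\eta^2\bigr).\qedhere
\]
\end{proof}

\end{document}
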